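\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\er}{\mathbf{e}_r}
\newcommand{\et}{\mathbf{e}_\theta}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp energy laws for periodic non-Euclidean plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least F\"oppl--von K\'arm\'an energy of $n$-wave deformations of an annulus with constant negative Gaussian curvature and thickness $\tau$. Gemmer and Venkataramani placed this energy between multiples of $n\tau^2$ and $n^2\tau^2$ for thin sheets. We close the gap: for an annulus of unit outer radius and area $\pi w$, the energy is comparable to $\min\{nw(1+nw)\tau^2,w^3\}$, with absolute constants. We also prove that, at every thickness, two waves cost strictly less than any larger number unless neither improves on the flat state. Finally, we find sharp constants in two limits. As $\tau\to0$ with $n\ge3$ fixed, the known piecewise quadratic immersion is optimal on the disk, and on no annulus with a hole. As $n\to\infty$ with $n^3\tau\to\infty$, the energy is asymptotic to an explicit function of $n\tau$.
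\end{abstract}

\section{Introduction}

\subsection{Hyperbolic plates}
A leaf that grows fastest at its margin, or a gel disk that swells most at its rim, acquires more circumference than fits in a plane, and it buckles if it is thin enough \cite{KES}. The theory of non-Euclidean plates describes such a sheet by a target metric on its mid-surface and charges it for stretching away from that metric and for bending \cite{ESK}. We consider an annulus whose target metric has constant negative curvature, and ask how much energy it takes to form a given number of waves.

\subsection{The reduced energy}
We use the F\"oppl--von K\'arm\'an (FvK) theory \cite{LMP} in the dimensionless form of \cite{GV12}. Let $B$ be the annulus $r_0<r<1$, or the unit disk if $r_0=0$, and put
\[ w=1-r_0^2 . \]
A deformation is a pair $(\chi,\eta)\in\A=W^{1,2}(B,\mathbb R^2)\times W^{2,2}(B,\mathbb R)$ of in-plane and out-of-plane displacements. Its \textbf{strain} is
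\[
\gamma=D\chi+D\chi^T+\nabla\eta\otimes\nabla\eta-\mathbf g_1,\qquad \mathbf g_1=\tfrac13r^2\,\et\otimes\et .
\]
For a thickness $\tau>0$ and a Poisson ratio $\nu\in[0,1/2]$, its energy is
\[
\E_\tau=\mathcal S+\tau^2\B=\int_BQ(\gamma)+\tau^2\int_BQ(D^2\eta),
\]
where, for symmetric matrices $A$,
\[
Q(A)=\frac{(\tr A)^2}{1-\nu}-2\det A=|A|^2+\frac{\nu}{1-\nu}(\tr A)^2 .
\]
For $n\ge2$, the set $\A_n$ of \textbf{$n$-periodic deformations} is defined by requiring that $\eta(r,\theta+\pi/n)=-\eta(r,\theta)$ and that $\eta=0$ on the rays $\theta=j\pi/n$. We write
\[ E_n(\tau)=\inf_{\A_n}\E_\tau,\qquad \F=\inf_{\eta=0}\E_\tau . \]
The set of \textbf{isometric immersions} is $\A_0=\{\gamma=0\}$.

\subsection{Motivation and earlier work}
Hyperbolic gel disks are observed to develop more waves as they become thinner, roughly as $n\sim\tau^{-1/2}$ \cite{KVS}. To model these shapes, Gemmer and Venkataramani \cite{GV11} extended the function $y(x-y\cot(\pi/n))$ from the sector $0<\theta<\pi/n$ by odd reflections. The resulting function $\eta_n$ is the out-of-plane displacement of an element of $\A_n\cap\A_0$ with bending energy
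\[
b_n=\pi w\Big(2+\frac{4\cot^2(\pi/n)}{1-\nu}\Big).
\]
The main theorem of their subsequent paper \cite{GV12} is that, on a fixed annulus,
\begin{equation}\label{old}
\min\{cn\tau^2,\F/2\}\le E_n(\tau)\le\min\{Cn^2\tau^2,\F\};
\end{equation}
see also \cite{GV13}.

This leaves three questions. The first is the correct power of $n$. The second is whether two waves are always cheapest. That is asserted in \cite{GV12} and supported there by numerics, but \eqref{old} implies it only for thin sheets and for $n$ above an unspecified threshold. The third is whether $\eta_n$, about which the boundary layers of \cite{GV12} are expanded, is the true thin limit.

Later work has concentrated on branch points of hyperbolic immersions \cite{GSSV,SV,DKM}. Narrow annuli have been analysed by perturbative and numerical methods \cite{San,CS}. We know of no earlier improvement of \eqref{old}.

\subsection{Outline and main results}
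In section 2 we bound the stretching energy from below by testing the strain against radial stresses. This is the classical complementary energy principle; for related convexity arguments in wrinkling see \cite{BK,Tob}. In section 3 we use it to show that $\F=\pi(1+\nu)w^3/48$.

In section 4 we construct new periodic isometric immersions and answer the third question.

\begin{theorem}\label{thin}
For each $n\ge2$,
\[ \lim_{\tau\to0}\tau^{-2}E_n(\tau)=\min_{\A_n\cap\A_0}\B\le b_n, \]
and equality with $b_n$ holds if and only if $n=2$ or $r_0=0$. If $r_0=0$, every family in $\A_n$ with energy $E_n(\tau)+o(\tau^2)$ has out-of-plane displacements converging in $W^{2,2}$ to the set $\{\eta_n,-\eta_n\}$.
\end{theorem}

In section 5 we prove the main result, which replaces \eqref{old} by matching bounds.

\begin{theorem}\label{main}
Let $\Lambda=nw(1+nw)$. There is an absolute constant $C$ such that, for all $n\ge2$, $\tau>0$, $r_0\in[0,1)$ and $\nu\in[0,1/2]$,
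\[
\min\Big\{\frac{\Lambda\tau^2}{18},\F\Big\}\le E_n(\tau)\le\min\{C\Lambda\tau^2,\F\}.
\]
\end{theorem}

\noindent On a fixed annulus the energy is thus comparable to $\min\{n^2\tau^2,1\}$. Linear growth in $n$ occurs only while the annulus is narrower than a wavelength. The same section settles the second question.

\begin{theorem}\label{saddle}
For all $n\ge3$, $\tau>0$, $r_0\in[0,1)$ and $\nu\in[0,1/2]$, either $E_2(\tau)<E_n(\tau)$ or $E_2(\tau)=E_n(\tau)=\F$.
\end{theorem}

In section 6 we compute the energy of many waves to leading order. For $0<m<2w$, let $R\in(r_0,1)$ and $z=R^2-r_0^2$ be determined by
\begin{equation}\label{core}
\frac1m=\frac{1-R}{z^2}+\frac1{2Rz}.
\end{equation}
The right side decreases from $\infty$ to $1/(2w)$ as $R$ increases, so $R$ is unique. Define
\begin{equation}\label{G}
\G(m)=\frac{\pi(1+\nu)}4\Big[\frac{z^3}{12}+\frac{mz(1-R)}4+\frac{m(1-R)^2(1+2R)}3+\frac{m^2}8\Big(\frac1R-1+\ln R\Big)\Big],
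\end{equation}
and extend $\G$ continuously by $\G(m)=\F$ for $m\ge2w$.

\begin{theorem}\label{many}
Fix $r_0$ and $\nu$. If $n\to\infty$ and $n^3\tau\to\infty$, then
\[ E_n(\tau)=(1+o(1))\,\G\Big(\frac{4n^2\tau^2}{1-\nu^2}\Big). \]
If in addition $n\tau\to0$, this reads
\[ E_n(\tau)=(1+o(1))\,\frac{\pi(1-r_0)^2(1+2r_0)}{3(1-\nu)}\,n^2\tau^2 . \]
\end{theorem}

Section 7 compares the two limits and lists what remains open. Throughout, integrals in $r$ run over $(r_0,1)$, $J$ is the rotation by $\pi/2$, and $C$ denotes absolute constants.

\section{Radial stresses and the elastic energy}

\subsection{A dual bound}
Call $\psi$ \textbf{admissible} if it is Lipschitz on $[r_0,1]$ and vanishes at both ends. The stress $\sigma=(\psi/r)\,\er\otimes\er+\psi'\,\et\otimes\et$ is then bounded. Set
\begin{align*}
\D[\psi]&=4\pi\int\psi r^2\dd r-\frac{2\pi}{1+\nu}\int\Big(\psi'^2+\frac{\psi^2}{r^2}\Big)r\dd r,\\
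\N_\psi[\eta]&=\int_B\sigma:\nabla\eta\otimes\nabla\eta=\iint\Big(\psi\eta_r^2+\frac{\psi'}r\eta_\theta^2\Big)\dd r\dd\theta .
\end{align*}

\begin{lemma}\label{dual}
If $\psi$ is admissible and $(\chi,\eta)\in\A$, then $\mathcal S\ge\D[\psi]+2\N_\psi[\eta]$.
\end{lemma}
\begin{proof}
Completing the square gives $Q(\gamma)\ge2\sigma:\gamma-Q^*(\sigma)$, where $Q^*(\sigma)=|\sigma|^2-\frac\nu{1+\nu}(\tr\sigma)^2$. Equality holds when
\begin{equation}\label{hooke}
(1+\nu)\gamma=(\psi/r-\nu\psi')\,\er\otimes\er+(\psi'-\nu\psi/r)\,\et\otimes\et .
\end{equation}
In polar components,
\[ \int_B\sigma:D\chi=\iint\big(\partial_r(\psi\chi^r)+\psi'\partial_\theta\chi^\theta\big)\dd r\dd\theta=0, \]
first for smooth $\chi$ and then by density. Next, $\int_B\sigma:\mathbf g_1=-2\pi\int\psi r^2\dd r$. Finally, $\int\psi\psi'\dd r=0$ shows that $-\int_BQ^*(\sigma)$ is the quadratic term of $\D[\psi]$.
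\end{proof}

\subsection{Angular harmonics}
The quadratic forms $\B$ and $\N_\psi$ are additive over the terms $f(r)\cos k\theta$ and $f(r)\sin k\theta$ of the Fourier series of $\eta$. In $\A_n$ only $k\ge n$ occurs. For one such term with $k\ge2$, the polar entries of the Hessian have amplitudes $f''$ and
\[ p=\frac{f'}r-\frac{k^2f}{r^2},\qquad q=k\Big(\frac fr\Big)' . \]
Hence $\B=\pi\int e\,r\dd r$, where
\[ e=\frac\nu{1-\nu}(f''+p)^2+f''^2+p^2+2q^2 . \]
We also use the quantities
\[ g=q^2-f''p,\qquad \phi=\frac{p^2+q^2-2kpq}{k^2-1}, \]
which satisfy
\begin{equation}\label{alg}
|g|\le\frac e2,\qquad|\phi|\le\frac e{k-1},\qquad(1-\nu)e=f''^2+p^2+2q^2-2\nu g .
\end{equation}
Let $c_k=(k^2+\frac12)/(k^2-1)^2$. The sequence $k^2c_k$, $k\ge2$, decreases from $2$ to $1$.

\begin{lemma}\label{harm}
For a single harmonic of order $k\ge2$ and an admissible $\psi$,
\begin{enumerate}
\item $(r^2\phi)'=2rg$;
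\item $-\N_\psi=\pi\int\psi\phi\,r^2\dd r$;
\item if $\psi\ge0$, then $-\N_\psi\le\pi c_k\int(-r^2\psi')_+(p^2+2q^2)\,r\dd r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definitions of $p$ and $q$ give
\[ \frac{kf}{r^2}=\frac{q-kp}{k^2-1},\qquad\frac{f'}r=\frac{kq-p}{k^2-1},\qquad r^2\phi=k^2\Big(\frac{f^2}r\Big)'-f'^2 . \]
Differentiating the last identity proves (i). Now $\N_\psi=\pi\int(\psi f'^2+k^2\psi'f^2/r)\dd r$, and an integration by parts proves (ii). If $r_0=0$, the boundary term at the origin vanishes because $\psi/r$ is bounded and $f(0)=0$. For (iii), discard $\psi f'^2$ and use $(q-kp)^2\le(k^2+\frac12)(p^2+2q^2)$.
\end{proof}

\section{The flat state}
The next lemma describes equality in lemma \ref{dual}. The function $v$ will later stand for the circumference absorbed by waves.

\begin{lemma}\label{radial}
Let $\psi\in W^{2,\infty}$ be admissible, and let $v$ be a Lipschitz function with
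\begin{equation}\label{compat}
(rv)'=r^2+\frac{(r\psi')'-\psi/r}{1+\nu}.
\end{equation}
Then $\D[\psi]=2\pi\int\psi\,(r^2+(rv)')\dd r$. Moreover, there is a function $u$, with $u'$ and $u/r$ bounded, such that
\[ \bar\gamma(u,v)=2u'\,\er\otimes\er+(2u/r+v-r^2/3)\,\et\otimes\et \]
satisfies $\int_BQ(\bar\gamma)=\D[\psi]+4\pi\int\psi'v\,r\dd r$.
\end{lemma}
\begin{proof}
The first claim is an integration by parts. Choose $u$ so that the azimuthal component of \eqref{hooke} holds for $\bar\gamma$. Multiplying that equation by $r$, differentiating and using \eqref{compat} gives the radial component. Thus $Q(\bar\gamma)=2\sigma:\bar\gamma-Q^*(\sigma)$, and we integrate as in lemma \ref{dual}.
\end{proof}

Equation \eqref{compat} with $v=0$ is solved by
\[ \psi_f=\frac{1+\nu}{8r}(1-r^2)(r^2-r_0^2). \]
By lemmas \ref{dual} and \ref{radial}, the corresponding displacement $\chi_f=u\er$ is optimal among flat deformations. Therefore
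\begin{equation}\label{flat}
\F=2\pi\int\psi_fr^2\dd r=\frac{\pi(1+\nu)w^3}{48},\qquad\D[s\psi_f]=(2s-s^2)\F .
\end{equation}

\begin{remark}
For $r_0>0$ this differs from the value in \cite[lemma 3.1]{GV12}. The stress potential used there contains a term $r^2\ln r$, which does not come from a single-valued displacement.
\end{remark}

Let $\Theta(s)=2s-s^2$ for $0\le s\le1$, and $\Theta(s)=1$ for $s\ge1$.

\begin{lemma}\label{sandwich}
\begin{enumerate}
\item If $-\N_{\psi_f}\le\F\B/\beta$ on $\A_n$, then $E_n(\tau)\ge\F\,\Theta(\beta\tau^2/2\F)$.
\item If an element of $\A_n\cap\A_0$ has bending energy $b$, then $E_n(\tau)\le\F\,\Theta(b\tau^2/2\F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply lemma \ref{dual} to $s\psi_f$ with $s=\min\{1,\beta\tau^2/2\F\}$, and note that $2s\N_{\psi_f}+\tau^2\B\ge0$. For (ii), let $(\chi,\eta)$ be the given immersion. The strain of $(s\chi_f+(1-s)\chi,\sqrt{1-s}\,\eta)$ is $s$ times that of $(\chi_f,0)$. Its energy is therefore $s^2\F+(1-s)b\tau^2$, and we take $s=\min\{1,b\tau^2/2\F\}$.
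\end{proof}

\section{Periodic isometric immersions}
Applying $\operatorname{curl}\operatorname{curl}$ to the equation $\gamma=0$ gives $\det D^2\eta=-1$ almost everywhere. Consequently
\begin{equation}\label{isoB}
\B=2\pi w+\frac1{1-\nu}\int_B(\Delta\eta)^2\qquad\text{on }\A_0 .
\end{equation}

\subsection{Immersions of annuli}
It is classical that a partial Legendre transform turns this Monge--Amp\`ere equation into the wave equation. On an annulus we must also make sure that $\chi$ is single-valued. In this subsection $r_0>0$, $T=\tan(\pi/2n)$, and the axes are rotated so that one of the $2n$ sectors of $B$ is $B_n=B\cap\{|y|<Tx\}$.

\begin{lemma}\label{legendre}
Let $0\le x_0<x_1\le r_0\cos(\pi/2n)$. Let $H\in C^{1,1}(\mathbb R)$ satisfy $H(s)=-s^2/4$ for $s\le x_0$ and $H(s)=s^2/4$ for $s\ge2x_1-x_0$. Put $W(x,\xi)=H(x+\xi)+H(x-\xi)$. Suppose that $W_{\xi\xi}$ has a positive lower bound on $\Pi'=\{x_1\le x\le1,\ |\xi|\le x-x_0\}$. Then
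\[ y=TW_\xi,\qquad\eta=TW-\xi y \]
defines on $B_n$ the out-of-plane displacement of an element of $\A_n\cap\A_0$, and
\begin{equation}\label{hess}
\eta_{yy}=-\frac1{TW_{\xi\xi}},\qquad\eta_{xy}=\frac{W_{x\xi}}{W_{\xi\xi}},\qquad\eta_{xx}=T\Big(W_{xx}-\frac{W_{x\xi}^2}{W_{\xi\xi}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The function $W$ is even in $\xi$. At $\xi=x-x_0$ we have $W=x\xi$, $W_\xi=x$ and $W_x=\xi$. Hence $(x,\xi)\mapsto(x,y)$ is a bi-Lipschitz map of $\Pi'$ onto the trapezoid $\Pi=\{x_1\le x\le1,\ |y|\le Tx\}\supset B_n$, and $\eta$ vanishes on the slanted sides of $\Pi$. The gradient $\nabla\eta=(TW_x,-\xi)$ is Lipschitz, and differentiating it gives \eqref{hess}.

The Lipschitz function
\[ \omega=T\big(\xi W_x+xW_\xi-2H(x+\xi)+2H(x-\xi)\big) \]
also vanishes on the slanted sides, and
\[ \mathrm d\omega=\eta_x\dd\eta_y-\eta_y\dd\eta_x+x\dd y-y\dd x . \]
This identity says that the rows of $\mathbf g_1-\nabla\eta\otimes\nabla\eta+\omega J$ are curl free. That matrix field therefore equals $2D\chi$ for some $\chi$, and $\gamma=0$ on $\Pi$.

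On each slanted side $D\chi\,\er=0$, so $\chi$ is constant there. The sides are not parallel, so after subtracting a constant vector the normal component of $\chi$ vanishes on both. Extend $\chi$ to the other sectors by mirror reflections and $\eta$ by odd reflections. The result lies in $\A_0$. It lies in $\A_n$ because $\eta$ is even in $y$ on $B_n$.
\end{proof}

\begin{proposition}\label{narrow}
For all $n\ge2$ and $r_0\in[0,1)$, some element of $\A_n\cap\A_0$ has $\B\le C\Lambda$.
\end{proposition}
\begin{proof}
Let $\ell=w+1/n$, so that $\Lambda=wn^2\ell$. If $\ell>1/25$, then $b_n\le C\Lambda$ and we use $\eta_n$. Otherwise set
\[ x_1=1-\ell,\qquad\delta=\sqrt{20\ell},\qquad x_0=x_1-\delta>0 . \]
Then $x_1\le r_0\cos(\pi/2n)$. On the interval where $H$ is not prescribed, let
\[
H''(x_1+s)=\frac{x_1}{2\delta}-A\sin\frac{\pi s}\delta\quad(|s|<\delta),\qquad A=\frac{\pi(x_1^2-\delta^2)}{4\delta^2}.
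\]
This function of $s$ has integral $x_1$ and first moment $(\delta^2-x_1^2)/2$. These are exactly the conditions for joining the two parabolas in a $C^1$ manner.

Let $\varphi(s)=\sin(\pi s/\delta)$ for $|s|<\delta$ and $\varphi=0$ elsewhere. It is odd, with Lipschitz constant $\pi/\delta$. In the interior of $\Pi'$ the numbers $s_\pm=x-x_1\pm\xi$ exceed $-\delta$, and $0<s_++s_-<2\ell$. In particular, one of them lies in $(-\delta,\delta)$. Since $H''(x_1+s)=1/2$ for $s>\delta$, it follows that
\[
W_{\xi\xi}\ge\frac{x_1}{2\delta}-A|\varphi(s_+)+\varphi(s_-)|\ge\frac{x_1}{2\delta}-\frac{2\pi A\ell}\delta\ge\frac{x_1}{2\delta}\Big(1-\frac{\pi^2}{20}\Big)\ge\frac{x_1}{4\delta}.
\]
Thus lemma \ref{legendre} applies. We have $|D^2W|\le C\delta^{-2}$ and $1/n\le T\le2/n\le\delta^2$, so \eqref{hess} gives
\[ |D^2\eta|\le C(\delta/T+1/\delta+T/\delta^3)\le Cn\delta . \]
Hence $\B\le Cwn^2\ell$.
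\end{proof}

\begin{proposition}\label{notopt}
If $r_0>0$ and $n\ge3$, some element of $\A_n\cap\A_0$ has $\B<b_n$.
\end{proposition}
\begin{proof}
Use lemma \ref{legendre} with $x_0=0$, $x_1=r_0\cos(\pi/2n)$ and $H=s|s|/4+\epsilon h$. Here $h\in C_c^\infty(0,s_0)$ is nonnegative and nonzero, $s_0<2x_1$ is small, and $\epsilon$ is near zero. At $\epsilon=0$ we get $\eta=(Tx^2-y^2/T)/2$, which is $\eta_n$. On $\Pi$ the function $\eta$ is smooth in $(\epsilon,x,y)$, and
\[ \partial_\epsilon\eta|_{\epsilon=0}=T\,h(x+y/T)+T\,h(x-y/T). \]
On $B_n$ we have $\Delta\eta_n=T-1/T\ne0$. By \eqref{isoB} and symmetry, $\partial_\epsilon\B|_{\epsilon=0}$ is therefore a nonzero multiple of $\int_{B_n}h''(x+y/T)$.

Now $x+y/T$ is proportional to the distance $d$ from the line $y=-Tx$. For small $d$, the parallel line at distance $d$ meets $B_n$ in a segment of length $\sqrt{1-d^2}-\sqrt{r_0^2-d^2}$. The second derivative of this length at $d=0$ is $1/r_0-1>0$. Two integrations by parts show that the integral is positive when $s_0$ is small. One sign of $\epsilon$ then lowers $\B$.
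\end{proof}

\subsection{The optimal immersion of the disk}
The argument below uses only $W^{2,2}$ regularity, so it allows branch points. It rests on the two degenerate maps obtained by adding $\pm J$ to the Hessian, a device familiar from Kirchheim's study of $\det D^2\eta=-1$ \cite[chapter 2]{Kir}. Integrals of one-forms along gradient curves also appear in lower bounds for conical sheets; see for example \cite{CD}.

\begin{proposition}\label{rigid}
If $r_0=0$, then $\B\ge b_n$ on $\A_n\cap\A_0$, with equality only for $\eta=\pm\eta_n$.
\end{proposition}
\begin{proof}
We work in the sector $0<\theta<\alpha=\pi/n$. Let $N_0=\et(0)$, $N_1=\et(\alpha)$ and $L_j=\mathbb RN_j$. The maps $U^\pm=\nabla\eta\pm r\et$ belong to $W^{1,2}$ and satisfy
\[
DU^\pm=D^2\eta\pm J,\qquad\det DU^\pm=0,\qquad|DU^\pm|=X:=\sqrt{4+(\Delta\eta)^2}.
\]
On side $j$ of the sector, $\nabla\eta=a_j(r)N_j$ for some function $a_j$. So, for almost every $r$, the curve $\theta\mapsto U^\pm(r,\theta)$ is absolutely continuous and joins $(a_0\pm r)N_0$ to $(a_1\pm r)N_1$.

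\emph{Step 1: for almost every $r$, this curve covers both segments that join its endpoints to the origin.}
Write $U$ for either map. Let $\omega$ be a smooth, compactly supported one-form on $\mathbb R^2$. Let $\Gamma_\omega(r)$ be its integral around the loop that runs straight from $0$ to $U(r,0)$, follows $U(r,\cdot)$, and returns straight to $0$. For any smooth $\eta$ vanishing on the two sides, Stokes' theorem gives
\[ \Gamma_\omega'(r)=\int_0^\alpha(\operatorname{curl}\omega)(U)\,\det DU\;r\dd\theta . \]
Our $\eta$ is a $W^{2,2}$ limit of such functions on every region $\epsilon<r<1-\epsilon$, by odd reflection and mollification in the variables $(r,\theta)$. The corresponding maps $U$ converge in $W^{1,2}$ and their traces converge in $L^2$. The identity therefore persists in the sense of distributions, and $\Gamma_\omega$ is almost everywhere equal to a constant.

Since $\iint|\partial_\theta U|^2r^{-1}\dd\theta\dd r<\infty$, the length of $U(r,\cdot)$ tends to zero along a sequence of radii, which may be chosen outside any given null set. The endpoints lie on the transversal lines $L_0$ and $L_1$, so the length of the whole loop tends to zero too. Hence the constant is zero.

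Using a countable, uniformly dense family of forms, we conclude that for almost every $r$, $\Gamma_\omega(r)=0$ for all $\omega$. If the curve missed an interior point of one of the segments, a suitable form supported near that point would have $\Gamma_\omega(r)\ne0$. This proves the claim.

\emph{Step 2: a length bound.} Fix such an $r$, and define
\[
I_j^\pm=\{\theta:U^\pm\in L_j,\ \partial_\theta U^\pm\ne0\},\qquad V=\sum_{j,\pm}\mathbf 1_{I_j^\pm}\,|DU^\pm\et| .
\]
By step 1 and absolute continuity, $\int_{I_j^\pm}|\partial_\theta U^\pm|\dd\theta\ge|a_j\pm r|$. Since $|a_j+r|+|a_j-r|\ge2r$, we obtain $\int_0^\alpha V\dd\theta\ge4$.

\emph{Step 3: a pointwise comparison.} Put
\[ X_0=\frac2{\sin\alpha},\qquad V_0=X_0\big(\cos\theta+\cos(\alpha-\theta)\big). \]
Then $\int_0^\alpha V_0\dd\theta=4$, and $V_0>X_0$ on $(0,\alpha)$ because $\alpha\le\pi/2$. We claim that, almost everywhere,
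\begin{equation}\label{calib}
X-X_0\ge V-V_0 .
\end{equation}
Almost everywhere on $I_j^\pm$ the vector $\partial_\theta U^\pm$ lies in $L_j$, so the rank-one matrix $DU^\pm$ has range $L_j$. Thus $V$ has at most one nonzero term for each sign. If it has at most one in total, then $V\le X$ and \eqref{calib} is strict.

Otherwise $\theta\in I_i^+\cap I_j^-$ for some $i,j$. As $DU^-=(DU^+)^T$, we have $DU^+=cN_i\otimes N_j$. The antisymmetric part of this matrix is $J$, which forces $i\ne j$ and $|c|=X_0$. In this case $X=X_0$, $V=V_0$, and
\begin{equation}\label{twowell}
D^2\eta=\pm\frac{N_0\otimes N_1+N_1\otimes N_0}{\sin\alpha}=\mp D^2\eta_n .
\end{equation}

\emph{Step 4: conclusion.} Integrating \eqref{calib} shows that the mean of $X$ over almost every arc is at least $X_0$. The mean of $(\Delta\eta)^2=X^2-4$ is then at least $4\cot^2\alpha$, and \eqref{isoB} gives $\B\ge b_n$.

If $\B=b_n$, then \eqref{calib} is an equality almost everywhere, so \eqref{twowell} holds with a measurable sign. The rows of $D^2\eta$ are curl free, and the constant matrix in \eqref{twowell} is invertible. Hence the sign has zero gradient in the sector. One of the functions $\eta\pm\eta_n$ is therefore affine there, and it vanishes on both sides, so it is zero.
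\end{proof}

\subsection{The vanishing thickness limit}
\begin{proof}[Proof of theorem \ref{thin}]
The compactness argument is standard; compare \cite{GV11}. Let $b_n^*=\inf_{\A_n\cap\A_0}\B$, so that $E_n(\tau)\le b_n^*\tau^2$. Consider a sequence $\tau\to0$ and deformations $(\chi_\tau,\eta_\tau)\in\A_n$ with energy $E_n(\tau)+o(\tau^2)$.

On the out-of-plane displacements of $\A_n$, the Hilbert norm $\B^{1/2}$ is equivalent to the $W^{2,2}$ norm, because this space contains no nonzero affine function. Along a subsequence, $\eta_\tau\rightharpoonup\eta$ in $W^{2,2}$ and $\nabla\eta_\tau\to\nabla\eta$ in $L^4$. The strains tend to zero in $L^2$. By Korn's inequality, $\chi_\tau$ converges modulo infinitesimal rigid motions, and the limit pair lies in $\A_n\cap\A_0$. Thus
\[ b_n^*\le\B[\eta]\le\liminf\B[\eta_\tau]\le\limsup\B[\eta_\tau]\le b_n^* . \]
So the infimum is attained, the convergence is strong, and $\tau^{-2}E_n(\tau)\to b_n^*$. For $n=2$, \eqref{isoB} gives $b_2^*=b_2$. The other assertions follow from propositions \ref{notopt} and \ref{rigid}.
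\end{proof}

\section{Scaling laws for periodic deformations}
By lemma \ref{sandwich}, the lower bounds reduce to comparing two quadratic forms.

\begin{lemma}\label{beta}
The inequality $-\N_{\psi_f}\le\F\B/\beta$ holds on $\A_n$ in each of the following cases:
\begin{enumerate}
\item $\beta=\pi n^2w^2/24$;
\item $\beta=\pi nw/3$;
\item $\beta=\frac{25}{24}b_2$, provided $n\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one harmonic of order $k\ge n$. The function
\[ -r^2\psi_f'=\frac{1+\nu}8\big(3r^4-(1+r_0^2)r^2-r_0^2\big) \]
is convex in $r^2$ and nonpositive at $r_0$. Its maximum is therefore its value $(1+\nu)w/4=12\F/(\pi w^2)$ at $r=1$. Lemma \ref{harm}(iii) and $c_k\le2/n^2$ give (i).

For the other cases use the variable $t=(r^2-r_0^2)/w$. By lemma \ref{harm}(ii) and \eqref{flat},
\begin{equation}\label{tform}
-\N_{\psi_f}=3\F\int_0^1t(1-t)\phi\dd t,\qquad\B=\frac{\pi w}2\int_0^1e\dd t .
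\end{equation}
The bounds $t(1-t)\le1/4$ and $\phi\le e/(n-1)\le2e/n$ give (ii).

Now let $k\ge3$. Since $66|pq|\le21p^2+53q^2$, we have
\begin{equation}\label{411}
\phi\le\frac{p^2+q^2+6|pq|}8\le\frac4{11}(p^2+2q^2)\le\frac4{11}e .
\end{equation}
This alone is not quite enough, so we flatten the weight $t(1-t)$ by adding an exact derivative. Put $s=1-2t$ and $M=wt(1-t)s/r^2$. Lemma \ref{harm}(i) gives
\[
\frac{\mathrm d}{\mathrm dt}\big[t(1-t)s\,\phi\big]=\big(1-6t(1-t)\big)\phi+M(g-\phi).
\]
The right side is integrable, so the bracket has limits at $t=0$ and $t=1$. Both limits are zero because $\phi$ is integrable. Hence
\[
12\int_0^1t(1-t)\phi\dd t=\int_0^1\Big[\Big(\frac{5-3s^2}2-M\Big)\phi+Mg\Big]\dd t .
\]
Since $wt\le r^2$, the number $M$ lies between $0$ and $s(1+s)/2$. In particular the coefficient of $\phi$ is nonnegative. By \eqref{alg} and \eqref{411}, the integrand is at most $Ke$, where
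\[
K=\frac{10-6s^2-4M}{11}+\frac{|M|}2\le
\begin{cases}(40+3s-21s^2)/44,&s\ge0,\\(40+19|s|-43s^2)/44,&s\le0.\end{cases}
\]
Both numerators are less than $42.1$, so $K<24/25$. With \eqref{tform} and $b_2=2\pi w$, this proves (iii).
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
The larger of the first two values of $\beta$ in lemma \ref{beta} is at least $\pi\Lambda/27\ge\Lambda/9$. Since $\min\{s,1\}\le\Theta(s)\le\min\{2s,1\}$, both bounds follow from lemma \ref{sandwich} and proposition \ref{narrow}.
\end{proof}

\begin{proof}[Proof of theorem \ref{saddle}]
Let $s=b_2\tau^2/2\F$. Lemmas \ref{sandwich} and \ref{beta}(iii) give
\[ E_2(\tau)\le\F\,\Theta(s)\le\F\,\Theta(25s/24)\le E_n(\tau)\le\F . \]
If $s<1$, the second inequality is strict. If $s\ge1$, then $E_n(\tau)=\F\ge E_2(\tau)$.
\end{proof}

\section{The limit of many waves}
In this limit the sheet is modelled by a flat core $r<R$ surrounded by a wrinkled ring, as in the far-from-threshold theory of stretched annuli \cite{Dav,BK}. We fix $r_0$ and $\nu$, and write
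\[ m=\frac{4n^2\tau^2}{1-\nu^2},\qquad\mu=\frac{(1+\nu)m}8=\frac{n^2\tau^2}{2(1-\nu)} . \]

\subsection{The limiting stress}
For $m\ge2w$, set $\psi_m=\psi_f$ and $v_m=0$. For $m<2w$, let $c=R^2+m(1-R)/z$ and $\psi_m=(1+\nu)P/(8r)$, where
\[
P=\begin{cases}(r^2-r_0^2)(c-r^2),&r\le R,\\m(1-r),&r\ge R,\end{cases}
\qquad
rv_m=\begin{cases}0,&r\le R,\\\frac13(r^3-R^3)+\frac m8\ln\frac rR,&r\ge R.\end{cases}
\]
Equation \eqref{core} says that $P$ is $C^1$. The functions $\psi_m$ and $v_m$ are nonnegative and satisfy \eqref{compat}.

On $[R,1]$ we have $rP'-P=-m$. On $[r_0,R]$ the function $rP'-P$ is concave in $r^2$ and nonnegative at $r_0$, so it is at least $-m$. For $m\ge2w$ we use the bound on $-r^2\psi_f'$ from lemma \ref{beta}. In all cases,
\begin{equation}\label{obstacle}
-r^2\psi_m'\le\mu,\quad\text{with equality where }v_m>0 .
\end{equation}
Evaluating the first formula of lemma \ref{radial} gives \eqref{G}. The second formula and \eqref{obstacle} then provide a function $u_m$ with
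\begin{equation}\label{nogap}
\G(m)=\D[\psi_m]=\int_BQ(\bar\gamma(u_m,v_m))+4\pi\mu\int\frac{v_m}r\dd r .
\end{equation}
Equation \eqref{core} implies $z^2\le m\le2R^3$. As $m\to0$, therefore, $R\to r_0$ and all terms in \eqref{G} except the third are $o(m)$. Thus
\begin{equation}\label{small}
\frac{\G(m)}{4\pi\mu}\to\kappa:=\frac{(1-r_0)^2(1+2r_0)}6=\int r(1-r)\dd r=\int\frac{r^3-r_0^3}{3r^2}\dd r .
\end{equation}

\subsection{Matching bounds}
\begin{lemma}\label{low}
Let $I\subset(r_0,1)$ be compact and let $0<\epsilon<1$. There is an $n_0$ such that, for $n\ge n_0$ and all $\tau>0$, every admissible $\psi\ge0$ supported in $I$ with $-r^2\psi'\le(1-\epsilon)\mu$ satisfies $E_n(\tau)\ge\D[\psi]$.
\end{lemma}
\begin{proof}
Choose $\zeta\in C_c^\infty(r_0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I$. For a harmonic of order $k\ge n$, \eqref{alg} and lemma \ref{harm}(i) give
\[
\pi\int\zeta(p^2+2q^2)r\dd r\le(1-\nu)\B-\pi\nu\int\zeta'r^2\phi\dd r\le\Big(1-\nu+\frac{\|\zeta'\|_\infty}{n-1}\Big)\B .
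\]
By lemma \ref{harm}(iii),
\[
-2\N_\psi\le(1-\epsilon)\,n^2c_n\Big(1+\frac{2\|\zeta'\|_\infty}{n-1}\Big)\tau^2\B .
\]
For large $n$ the right side is at most $\tau^2\B$. Sum over the harmonics and apply lemma \ref{dual}.
\end{proof}

\begin{lemma}\label{up}
Let $a\in C^\infty[r_0,1]$ and $v=a^2$. Suppose that $a/r$, $u/r$ and $u'$ are bounded. Then
\[
E_n(\tau)\le\Big[\Big(\int_BQ(\bar\gamma(u,v))\Big)^{1/2}+O(n^{-2})\Big]^2+4\pi\mu\Big[\int\frac vr\dd r+O(n^{-2})\Big],
\]
with implied constants independent of $n$ and $\tau$.
\end{lemma}
\begin{proof}
Take the element of $\A_n$ given by
\[
\eta=\frac{\sqrt2}nra\sin n\theta,\qquad\chi^r=u+\frac{4rv+r^2v'}{8n^2}\cos2n\theta,\qquad\chi^\theta=-\frac{rv}{4n}\sin2n\theta .
\]
Substitution gives
\begin{align*}
\gamma_{rr}&=2\partial_r\chi^r+\eta_r^2=2u'+O(n^{-2}),\\
\gamma_{r\theta}&=r^{-1}\partial_\theta\chi^r+r\,\partial_r(\chi^\theta/r)+r^{-1}\eta_r\eta_\theta=0,\\
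\gamma_{\theta\theta}&=2r^{-1}(\chi^r+\partial_\theta\chi^\theta)+r^{-2}\eta_\theta^2-r^2/3=2u/r+v-r^2/3+O(n^{-2}).
\end{align*}
For the bending energy we have $p=-\sqrt2\,na/r+O(1/n)$, $q=O(1)$ and $f''=O(1/n)$. Hence $\B=\frac{2\pi n^2}{1-\nu}\int(v/r)\dd r+O(1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{many}]
Passing to a subsequence, we may assume that $m\to m_*\in[0,\infty]$. If $m_*=\infty$, theorem \ref{main} shows that eventually $E_n(\tau)=\F=\G(m)$.

Suppose that $0<m_*<\infty$. By \eqref{obstacle}, lemma \ref{low} eventually applies to $\psi=(1-2\epsilon)(\psi_{m_*}-\epsilon)_+$. Letting $\epsilon\to0$ gives $\liminf E_n(\tau)\ge\D[\psi_{m_*}]=\G(m_*)$. For the reverse bound, use lemma \ref{up} with $u=u_{m_*}$ and with smooth functions $a$ that vanish near $r_0$ and approximate $\sqrt{v_{m_*}}$ uniformly. By \eqref{nogap}, $\limsup E_n(\tau)\le\G(m_*)$. This suffices, since $\G$ is continuous and positive.

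Suppose finally that $m_*=0$. Apply lemma \ref{low} to
\[ \psi=(1-\epsilon)\,\mu\,\big(\min\{(r-r_0)/\epsilon,\ 1/r-1\}-\epsilon\big)_+ . \]
For fixed $\epsilon$ the quadratic term of $\D[\psi]$ is $O(\mu^2)$. Letting $\epsilon\to0$ afterwards gives $\liminf E_n(\tau)/(4\pi\mu)\ge\kappa$.

For the reverse bound, take $v=(r^3-\rho^3)/(3r)$ and $u=\rho^3/6$. Here $0<\rho<r_0$ on an annulus, and $\rho=0$ on the disk. Then $a=\sqrt v$ is smooth and $\bar\gamma(u,v)=0$, so the stretching term in lemma \ref{up} is $O(n^{-4})$. This is $o(\mu)$ because $n^3\tau\to\infty$. Letting $\rho\to r_0$ gives $\limsup E_n(\tau)/(4\pi\mu)\le\kappa$. Both assertions now follow from \eqref{small}.
\end{proof}

\section{Discussion}
On a fixed annulus, the upper bound in \eqref{old} has the correct order in $n$ and $\tau$. The shapes $\eta_n$ behind it are nevertheless optimal in the thin limit only on the disk or for $n=2$. On a narrow annulus their energy exceeds the minimum by a factor comparable to $\min\{n,1/w\}$. For $r_0>0$ and $n\ge3$, a boundary layer expansion of minimizers must therefore start from a different immersion.

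On the disk, theorems \ref{thin} and \ref{many} give two different constants. The ratio $(1-\nu)E_n(\tau)/(n\tau)^2$ tends to $4/\pi$ if first $\tau\to0$ and then $n\to\infty$. It tends to $\pi/3$ if $n^{-3}\ll\tau\ll n^{-1}$. Some lower bound on $\tau$ is thus necessary in theorem \ref{many}. The observed scaling $n\sim\tau^{-1/2}$ falls in the second regime, where a negligible amount of stretching reduces the energy of the best isometric immersion by the factor $\pi^2/12$. By theorem \ref{saddle}, this gain never makes more than two waves preferable.

We have not shown that $\tau\sim n^{-3}$ is the true crossover between these constants, nor found the optimal immersion when $r_0>0$ and $n\ge3$. We also leave open whether $E_n(\tau)$ is monotone in $n$ at every thickness, and whether $E_2(\tau)$ equals the infimum over all of $\A$.

\end{document}
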